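\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sharp Local-Credit Guarantees for General GAE\\and Overlapping Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that learn from one team outcome need local credit that is accurate, and a task that gives them enough individual signal. Bui, Mai and Nguyen proved a sharp theorem on each point. Their accuracy bound requires full returns, and their signal floor requires a read-once outcome. We go beyond both restrictions. First, we determine the exact worst-case Fisher error of the local actor direction for every GAE trace parameter and every mixer, given the on-policy standard deviations of the value errors. Second, we prove a signal floor for all monotone outcomes whose minimal successful coalitions have at most $k$ members, however these coalitions overlap. Let every agent be active with probability at least $\rho\le1/2$, and let the success probability be at most $1/2$. Then half of the read-once floor always holds. When $k\ge10^4\rho$, the full floor holds, and disjoint coalitions are the only equality cases. This determines, uniformly in the bias, the order of the least first-level Fourier weight of a monotone DNF of width $k$.
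\end{abstract}

\section{Introduction}
When a team is told only whether it succeeded, each agent must infer its own contribution. This can fail in two ways. The credit given to an agent can point away from the team objective. The outcome can also depend so weakly on individual actions that even accurate credit carries little signal.

\citet{bui} study both questions for IMAP, which trains decentralized actors on the residuals of local Q/V heads. Their Theorem~1 bounds the Fisher error of the local direction by $\frac\varepsilon2\sum_{t=1}^{H-1}\gamma^t$, where $\varepsilon$ is the largest span of a Q/V compatibility error. It assumes complete episodes and trace parameter $\lambda=1$, although IMAP is trained on truncated rollouts with $\lambda=0.95$. Its constant is sharp only after maximizing over mixers. Their Theorem~2 gives a sharp floor on the available signal when the outcome is an AND/OR formula using each agent once. They also allow one coalition to be added to a disjoint family, and leave general overlap open.

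This paper strengthens both theorems.
\begin{itemize}
\item \textbf{The exact credit error for every trace parameter and mixer.} Theorem~\ref{thm:credit} identifies the worst-case error with the value of an explicit concave program. It covers bootstrapped rollouts and replaces spans by standard deviations. At $\lambda=1$ it improves the earlier constant for every strictly positive mixer.
\item \textbf{A signal floor for every monotone outcome.} Theorem~\ref{thm:general} removes the read-once assumption and loses at most a factor of two.
\item \textbf{The sharp floor under arbitrary overlap.} Theorem~\ref{thm:sharp} removes that factor when $k\ge10^4\rho$ and determines the equality cases. For $2\le k<10^4\rho$ we do not determine the exact coefficient.
\end{itemize}

\section{Related work}
\paragraph{Bias of local policy gradients.}
DOP obtains weighted local gradients from a linearly decomposed critic \citep{dop}, and \citet{zhao} write the bias of a local advantage as a sum of omitted score--reward couplings. For a single agent, \citet{su} bound the critic-induced bias of generalized advantage estimation (GAE; \citealp{gae}) through uniform bounds on scores and value errors. The closest result is that of \citet{bui}, who also give an exact identity and Euclidean upper bounds for general $\lambda$. We use their pathwise GAE expansion and their score-orthogonality argument. The optimization over agents and stages, and the matching games, are added here.

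\paragraph{First-level weight of Boolean functions.}
The signal energy below is the first-level Fourier weight of the outcome, and disjoint coalitions form the tribes function \citep{benor,odonnell}. Lower bounds on this weight follow from inequalities in the line of \citet{kkl}, such as those of \citet{falik} and \citet{keller}. For unbiased bits, width $k$ and mean $\mu$, the total influence is at most $2k\mu$, and the Falik--Samorodnitsky inequality gives weight at least $\mu(1-\mu)e^{-k/(1-\mu)}$. For $\mu\le1/2$ we obtain the correct order, $k2^{-k}\mu$. The recent proofs of Friedgut's DNF conjecture \citep{liu,filmus} concern a different implication, from small total influence to approximation by a narrow DNF. The only earlier sharp width-dependent floors we know are those of \citet{bui}.

\paragraph{Correlation and resampling arguments.}
We order the coalitions, condition on the earlier ones being incomplete, and apply the inequality of \citet{harris}. This device comes from the proof of Janson's inequality by \citet{boppana}. Our resampling lemma bounds a covariance by changing coordinates one at a time, as \citet{osss} do along a decision tree. Here the first complete coalition takes the place of the query path.

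\section{Local actors with a shared critic}\label{sec:setup}
We work in the model of \citet{bui}. A finite Markov game has $n$ agents, $H$ stages and states $\mathbf S_h$, which may contain the joint history. Given $\mathbf S_h$, agent $i$ independently draws $A_{i,h}$ from $\pi_{i,\theta}(\cdot\mid o_{i,h})$, where $o_{i,h}$ is a function of $\mathbf S_h$. Policies are differentiable and positive on fixed supports, and they may share parameters. Nothing else depends on $\theta$.

Fix $\gamma,\lambda\in[0,1]$, local heads $q_{i,h}(o_i,a_i)$ and $v_{i,h}(o_i)$, a critic $V_h(\mathbf s)$, and a mixer $\alpha_i\ge0$ with $\sum_i\alpha_i=1$. The endpoint values $v_{i,H},V_H$ are arbitrary; an episode is \emph{complete} if they vanish. The local rewards and advantages are
\[
r_{i,h}=q_{i,h}-\gamma v_{i,h+1},\qquad
\widehat A_{i,h}=\sum_{t=h}^{H-1}(\gamma\lambda)^{t-h}(r_{i,t}+\gamma V_{t+1}-V_t),
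\]
with $0^0=1$. Write $z_{i,h}=\nabla_\theta\log\pi_{i,\theta}(A_{i,h}\mid o_{i,h})$. The learned team objective and the local actor vector are
\[
J=\E\Big[\sum_{h<H}\sum_i\gamma^h\alpha_ir_{i,h}+\gamma^HV_H\Big],\qquad
g_L^{(\lambda)}=\E\sum_{h<H}\sum_i\gamma^h\alpha_iz_{i,h}\widehat A_{i,h}.
\]
Let $\mathcal I=\E[SS^\top]$ be the Fisher matrix of the trajectory score $S=\sum_{i,h}z_{i,h}$. On its range, put $\|b\|_{\mathcal I^\dagger}=(b^\top\mathcal I^\dagger b)^{1/2}=\sup\{x^\top b:x^\top\mathcal Ix\le1\}$.

\section{How accurate and how strong local credit can be}

\subsection{The exact worst-case error under general GAE}
Two value errors enter: the compatibility error $e_{j,t}=\E[q_{j,t}\mid\mathbf S_t]-v_{j,t}$ and the critic--head gap $D_{j,t}=V_t-v_{j,t}$. Suppose their standard deviations under the current policy satisfy
\begin{equation}\label{eq:budgets}
\operatorname{sd}(e_{j,t})\le\sigma_{j,t}\quad(1\le t<H),\qquad
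\operatorname{sd}(D_{j,t})\le\tau_{j,t}\quad(1\le t\le H).
\end{equation}
Define arrays indexed by agent--stage pairs $(i,h)$. They vanish for $h\ge t$, and for $h<t$ they are
\[
X^{j,t}_{i,h}=\mathbf 1_{i=j}\lambda^{t-h}-1,\qquad
Z^{j,t}_{i,h}=\begin{cases}\mathbf 1_{i=j}(1-\lambda)\lambda^{t-1-h},&t<H,\\
\mathbf 1_{i=j}\lambda^{H-1-h}-1,&t=H.\end{cases}
\]
For a probability vector $w$ on these pairs, let $\|X\|_w^2=\sum_{i,h}w_{i,h}X_{i,h}^2$.

\begin{theorem}[Exact local-credit bound]\label{thm:credit}
Under \eqref{eq:budgets}, the vector $g_L^{(\lambda)}-\nabla J$ lies in the range of $\mathcal I$, and
\[
\boxed{\big\|g_L^{(\lambda)}-\nabla J\big\|_{\mathcal I^\dagger}\le\mathcal B:=
\max_w\sum_j\alpha_j\Big(\sum_{t=1}^{H-1}\gamma^t\sigma_{j,t}\|X^{j,t}\|_w
+\sum_{t=1}^{H}\gamma^t\tau_{j,t}\|Z^{j,t}\|_w\Big).}
\]
For every choice of $n,H,\gamma,\lambda,\alpha,\sigma$ and $\tau$, some game satisfying \eqref{eq:budgets} attains equality. If \eqref{eq:budgets} is strengthened to $\operatorname{span}e_{j,t}\le2\sigma_{j,t}$ and $\operatorname{span}D_{j,t}\le2\tau_{j,t}$, the worst-case error lies between $\mathcal B/\sqrt2$ and $\mathcal B$.
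\end{theorem}

The vector $w$ records how a parameter direction divides its Fisher information among agents and stages. The objective is concave in $w$, and it simplifies when all agents have the same error bounds.

\begin{corollary}[Closed forms]\label{cor:closed}
For complete episodes, take $\tau_{j,H}=0$, and let $\sigma_{j,t}=\sigma_t$ and $\tau_{j,t}=\tau_t$ for $t<H$. Then
\[
\mathcal B\le\sum_{t=1}^{H-1}\gamma^t\sigma_t
+\|\alpha\|_2\Big(\frac{1-\lambda}{1+\lambda}\sum_{t=1}^{H-1}\gamma^{2t}\tau_t^2\Big)^{1/2}.
\]
At $\lambda=1$ one has $\mathcal B=\kappa(\alpha)\sum_{t=1}^{H-1}\gamma^t\sigma_t$, where $\kappa(\alpha)$ is the maximum of $\sum_j\alpha_j\sqrt{1-W_j}$ over probability vectors $W$. This constant is $\|\alpha\|_2$ for two agents and $\sqrt{1-1/n}$ for the uniform mixer. It is below one for every strictly positive mixer.
\end{corollary}

A standard deviation is at most half a span, so $\lambda=1$ and $\sigma_t=\varepsilon/2$ recover Theorem~1 of \citet{bui}. At their training values $\gamma=0.99$ and $\lambda=0.95$, stage-independent bounds give an error of at most $99\sigma+1.13\|\alpha\|_2\tau$ on complete episodes of any length. Appendix~\ref{app:credit} proves both statements.

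\subsection{Available signal under arbitrary overlap}
Now let each agent make one independent decision $A_i\sim\operatorname{Bernoulli}(p_i)$, where $0<\rho\le1/2$ and $\rho\le p_i<1$. Let $Y$ be \emph{any} nonconstant increasing Boolean function of these decisions. A \emph{coalition} will mean an inclusion-minimal set of agents whose activation forces $Y=1$. Assume that every coalition has at most $k$ members, and put
\[
\mu=\E Y,\qquad\mathcal C=\sum_i\operatorname{Var}(\E[Y\mid A_i]).
\]
For read-once $Y$ with $\mu\le1/2$, Theorem~2 of \citet{bui} bounds the signal energy $\mathcal C$ below by
\[
\mathcal C_{\rm floor}=a_k(\rho)(1-\mu)^2\log\frac1{1-\mu},\qquad
a_k(\rho)=\frac{k\rho^{2k-1}(1-\rho)}{(1-\rho^k)^2\log\frac1{1-\rho^k}}.
\]

\begin{theorem}[Signal floor for all monotone outcomes]\label{thm:general}
Let $\Lambda=\rho\sum_{j=1}^k(\rho^{-j}-1)/j$. For every such $Y$,
\[
\boxed{\mathcal C\ge\frac{\mu(1-\mu)^2}{\Lambda}\ge\frac7{10}\,a_k(\rho)\,\mu(1-\mu)^2.}
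\]
In particular, $\mathcal C>\frac12\mathcal C_{\rm floor}$ whenever $\mu\le1/2$.
\end{theorem}

\begin{theorem}[Sharp floor under arbitrary overlap]\label{thm:sharp}
If $\mu\le1/2$ and $k\ge10^4\rho$, then
\[
\boxed{\mathcal C\ge a_k(\rho)(1-\mu)^2\log\frac1{1-\mu}.}
\]
Equality holds if and only if the coalitions are pairwise disjoint, each has $k$ members, and every member has probability $\rho$.
\end{theorem}

The hypothesis covers every $\rho\le1/2$ when $k\ge5000$, and every $k$ when $\rho\le10^{-4}$. We have not optimized the number $10^4$. Neither theorem restricts the number of agents or the number of coalitions containing an agent. Appendix~\ref{app:signal} gives the proofs.

Combining accuracy with signal extends the calibrated certificate of \citet{bui} to every trace parameter and every monotone outcome.

\begin{corollary}[Calibrated ascent direction]
In the game of Section~\ref{sec:setup}, suppose the decisions $A_i$ are made at stage zero with separate logits, and all later actions are forced. If $a>0$ and
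\[
\mathcal B+\|\nabla J-a\nabla\mu\|_{\mathcal I^{-1}}<a(1-\mu)\sqrt{\mu/\Lambda},
\]
then $\nabla\mu^\top\mathcal I^{-1}g_L^{(\lambda)}>0$.
\end{corollary}
\begin{proof}
Here $\mathcal I=\operatorname{diag}(p_i(1-p_i))$ and $\|\nabla\mu\|_{\mathcal I^{-1}}^2=\mathcal C$. Theorems~\ref{thm:credit} and~\ref{thm:general} give $\|g_L^{(\lambda)}-a\nabla\mu\|_{\mathcal I^{-1}}<a\|\nabla\mu\|_{\mathcal I^{-1}}$. Cauchy--Schwarz finishes the proof.
\end{proof}

\section{Conclusion}
Given the standard deviations of the value errors, the worst-case error of local credit is determined exactly for every trace parameter and mixer. For $\mu\le1/2$, overlap among coalitions cannot push the signal below half of the read-once floor, and when $k\ge10^4\rho$ it cannot push it below the floor at all. Whether the full floor holds for $2\le k<10^4\rho$ remains open. The gradient statements concern expected directions at a frozen checkpoint and do not cover clipped PPO steps.

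\appendix
\section{Proofs of the credit-error bounds}\label{app:credit}

\subsection{The error as a sum of covariances}
Write $\langle X,z\rangle=\sum_{i,h}X_{i,h}z_{i,h}$ and $b=g_L^{(\lambda)}-\nabla J$. We first show that
\begin{equation}\label{eq:identity}
b=\sum_j\alpha_j\E\Big[\sum_{t=1}^{H-1}\gamma^te_{j,t}\langle X^{j,t},z\rangle
+\sum_{t=1}^H\gamma^tD_{j,t}\langle Z^{j,t},z\rangle\Big].
\end{equation}
Put $\Delta_{j,t}=q_{j,t}-v_{j,t}$. The residual in $\widehat A_{j,h}$ equals $\Delta_{j,t}-D_{j,t}+\gamma D_{j,t+1}$. Collecting terms gives
\[
\gamma^h\widehat A_{j,h}=\sum_{t=h}^{H-1}\gamma^t\lambda^{t-h}\Delta_{j,t}-\gamma^hD_{j,h}
+(1-\lambda)\sum_{t=h+1}^{H-1}\gamma^t\lambda^{t-1-h}D_{j,t}+\gamma^H\lambda^{H-1-h}D_{j,H}.
\]
Telescoping the rewards and differentiating the trajectory law gives
\[
\nabla J=\sum_j\alpha_j\E\Big[S\Big(v_{j,0}+\sum_{t=0}^{H-1}\gamma^t\Delta_{j,t}+\gamma^HD_{j,H}\Big)\Big].
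\]
The score $z_{i,h}$ has mean zero given the history up to $\mathbf S_h$ and the other agents' stage-$h$ actions. So the terms $v_{j,0}$ and $-\gamma^hD_{j,h}$ contribute nothing. For the same reason, $\E[z_{i,h}\Delta_{j,t}]=0$ if $h>t$, or if $h=t$ and $i\ne j$. The term $\E[z_{j,t}\Delta_{j,t}]$ has coefficient $\alpha_j\gamma^t$ in both vectors and cancels. For $h<t$, conditioning on the history up to $\mathbf S_t$ gives $\E[z_{i,h}\Delta_{j,t}]=\E[z_{i,h}e_{j,t}]$. The remaining coefficients are those in \eqref{eq:identity}.

\subsection{Proof of Theorem~\ref{thm:credit}}
\paragraph{Upper bound.}
The conditional mean-zero property also makes distinct scores orthogonal. Hence $x^\top\mathcal Ix=\sum_{i,h}\E(x^\top z_{i,h})^2$ for every direction $x$. If this is zero, then $x^\top b=0$ by \eqref{eq:identity}, which proves the range assertion. If it is one, then $w_{i,h}=\E(x^\top z_{i,h})^2$ is a probability vector. For any array $X$, the variable $x^\top\langle X,z\rangle$ then has mean zero and variance $\|X\|_w^2$. Each expectation in $x^\top b$ is therefore a covariance, and Cauchy--Schwarz gives $x^\top b\le\mathcal B$.

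\paragraph{Sharpness.}
Let $w$ attain the maximum, and let $\theta$ be a shared scalar. At stage $h$, agent $i$ chooses $\xi_{i,h}\in\{-1,1\}$ with probability $(1+\theta\sqrt{w_{i,h}}\,\xi_{i,h})/2$. The state is the list of past actions, and every agent observes it. At $\theta=0$ we have $z_{i,h}=\sqrt{w_{i,h}}\,\xi_{i,h}$ and $\mathcal I=1$. Take $V=0$, $q_{j,0}=v_{j,0}=0$, and for $t\ge1$,
\[
v_{j,t}=-\tau_{j,t}\frac{\langle Z^{j,t},z\rangle}{\|Z^{j,t}\|_w},\qquad
q_{j,t}=v_{j,t}+\sigma_{j,t}\frac{\langle X^{j,t},z\rangle}{\|X^{j,t}\|_w},
\]
where $z$ is evaluated at $\theta=0$ and $0/0=0$. These heads depend only on actions before stage $t$. They satisfy \eqref{eq:budgets}, and \eqref{eq:identity} gives $b=\mathcal B$.

For the span version, replace each fraction by its sign. Independent uniform signs satisfy $\E|\sum_la_l\xi_l|\ge\|a\|_2/\sqrt2$ \citep{szarek}, so now $b\ge\mathcal B/\sqrt2$.\qed

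\subsection{Proof of Corollary~\ref{cor:closed}}
Put $W_j=\sum_hw_{j,h}$. The entries of $X^{j,t}$ lie in $[-1,0]$, so $\|X^{j,t}\|_w\le1$. Summing a geometric series gives $\sum_{t<H}\|Z^{j,t}\|_w^2\le\frac{1-\lambda}{1+\lambda}W_j$, with both sides zero at $\lambda=1$. Cauchy--Schwarz in $t$ and then in $j$ proves the first bound.

At $\lambda=1$ we have $\|X^{j,t}\|_w^2\le1-W_j$, with equality when $w$ is supported on stage zero. This gives the formula for $\mathcal B$. For two agents, the maximum of $\alpha_1\sqrt{W_2}+\alpha_2\sqrt{W_1}$ is $\|\alpha\|_2$. For the uniform mixer, concavity makes the uniform $W$ optimal. Finally, some $W_j$ is always positive, so $\kappa(\alpha)<1$ when all $\alpha_j>0$.\qed

\section{Signal floors for overlapping coalitions}\label{app:signal}
\paragraph{Proof roadmap.}
We assign each success to its first complete coalition and bound the energy in two ways. The first redraws every agent at a rate set by its influence, and proves Theorem~\ref{thm:general}. The second counts the pivotal members of the first complete coalition. This count is exact for disjoint coalitions. Overlap makes members pivotal less often, but it raises their influences by more. For Theorem~\ref{thm:sharp} we divide each agent's contribution between the two bounds.

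\subsection{Setting and quantities}
Identify $A$ with the set of active agents. Put $\bar\mu=1-\mu$, $u=\rho^k$, and
\[
L(x)=-\log(1-x),\quad\chi(x)=\frac{x}{(1-x)L(x)},\quad
d=\frac{(1-\rho)\rho^{k-1}}{1-u},\quad\omega_j=d\rho^{1-j}\quad(1\le j\le k).
\]
The function $\chi=(e^L-1)/L$ is strictly increasing, and $\chi(x)\le1/(1-x)$. Moreover,
\[
a_k(\rho)=kd\chi(u),\qquad d\le\rho^{k-1},\qquad\sum_{j\le k}\omega_j=1,\qquad\sum_{j\le l}\omega_j\le\rho^{k-l}.
\]
Agent $i$ is \emph{pivotal} if $Y(A\cup\{i\})\ne Y(A\setminus\{i\})$. Let $I_i$ be the probability of this event, and define the normalized influence $c_i=(1-p_i)I_i/(d\bar\mu)$. Then
\begin{equation}\label{eq:energy}
\mathcal C=\sum_ip_i(1-p_i)I_i^2=d\bar\mu\sum_ic_i\,p_iI_i.
\end{equation}

Fix an order of the coalitions. For a coalition $T$, let $u_T=\prod_{i\in T}p_i\ge u$, and define the events
\[
G_T=\{\text{no earlier coalition lies in }A\},\qquad
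E_T=\{\text{no earlier coalition lies in }A\cup T\}.
\]
The event $E_T\subseteq G_T$ is decreasing and depends only on agents outside $T$. It has positive probability because $T$ is minimal. The coalition $T$ is the first complete one exactly when $T\subseteq A$ and $E_T$ holds. This has probability $P_T=u_T\PP(E_T)$. Put $\ell_T=L(P_T/\PP(G_T))$. Over any initial segment of the order, telescoping gives
\begin{equation}\label{eq:telescope}
\sum_T\ell_T=L\Big(\sum_TP_T\Big).
\end{equation}
Over all coalitions, $\sum_TP_T=\mu$.

Adjoin $k$ dummy agents of probability $\rho$ on which $Y$ does not depend. Use them to extend each coalition $T$ to a set $T^+$ of exactly $k$ agents. We use Harris's inequality in the form that two decreasing functions of independent variables have nonnegative covariance.

\subsection{A resampling inequality}
Obtain $A'$ from $A$ by independently redrawing each coordinate $i$ with probability $r_i$. The product Fourier expansion of $Y$ satisfies \citep[Chapter~8]{odonnell}
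\begin{equation}\label{eq:fourier}
\Cov(Y(A),Y(A'))=\sum_{U\ne\emptyset}\widehat Y(U)^2\prod_{i\in U}(1-r_i),\quad
\sum_{U\ne\emptyset}\widehat Y(U)^2=\mu\bar\mu,\quad
\sum_{U\ni i}\widehat Y(U)^2=p_i(1-p_i)I_i.
\end{equation}

\begin{lemma}[Resampling]\label{lem:resample}
For each coalition $T$, label $T^+$ by $1,\dots,k$ so that $c_1\ge\dots\ge c_k$, and put
\[
b_T=\sum_{j=1}^k\omega_j\,c_j(1-r_j)\prod_{l<j}\big(1-(1-\rho)r_l\big).
\]
Then $\Cov(Y(A),Y(A'))\le\bar\mu\sum_TP_T\min\{1,b_T\}$.
\end{lemma}
\begin{proof}
The covariance is $\sum_TP_T\big(\E[Y(A')\mid T\subseteq A,E_T]-\mu\big)$, and each bracket is at most $\bar\mu$. Given $T\subseteq A$, the function $\E[Y(A')\mid A]$ is increasing in the other coordinates. By Harris's inequality, dropping the condition $E_T$ can only increase the bracket. We may also condition on $T^+\subseteq A$, since dummies do not affect $Y$.

Under this condition, $A'$ has independent coordinates, with probability $p_j+(1-r_j)(1-p_j)$ for $j\in T^+$ and the original probabilities elsewhere. Start from the original law and raise these $k$ probabilities in order. Raising coordinate $l$ multiplies the probability of any event by at most
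\[
1+(1-r_l)\frac{1-\rho}{\rho}=\frac{1-(1-\rho)r_l}{\rho}.
\]
Step $j$ increases the mean by $(1-r_j)(1-p_j)$ times the current probability that $j$ is pivotal. The increase is thus at most
\[
(1-r_j)(1-p_j)I_j\,\rho^{1-j}\prod_{l<j}\big(1-(1-\rho)r_l\big).
\]
These quantities sum to $\bar\mu b_T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
Take $r_i=1-e^{-sc_i}$ with $s=d\Lambda/(1-\rho)$, and let $N_j\sim\operatorname{Bin}(j-1,1-\rho)$. Since $c_l\ge c_j$ for $l<j$, the coefficient of $\omega_j$ in $b_T$ is at most
\[
c_je^{-sc_j}\big(\rho+(1-\rho)e^{-sc_j}\big)^{j-1}
=\E\big[c_je^{-sc_j(1+N_j)}\big]
\le\frac1{es}\E\frac1{1+N_j}=\frac{1-\rho^j}{es(1-\rho)j}.
\]
As $\sum_j\omega_j(1-\rho^j)/j=d\Lambda$, we get $b_T\le1/e$ for every $T$. Lemma~\ref{lem:resample}, Jensen's inequality in \eqref{eq:fourier}, and \eqref{eq:energy} now give
\[
\frac1e\ge\frac{\Cov(Y(A),Y(A'))}{\mu\bar\mu}
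\ge\exp\Big(-\frac s{\mu\bar\mu}\sum_ic_ip_i(1-p_i)I_i\Big)
\ge\exp\Big(-\frac{\Lambda\mathcal C}{\mu\bar\mu^2}\Big).
\]
This proves the first inequality.

For the second, $\chi(u)(1-\rho^j)\le1$ implies $a_k(\rho)\Lambda\le R_k:=\sum_j\omega_jk/j$. The weights $\omega_j$ are proportional to $\rho^{k-j}$, so raising $\rho$ shifts them toward small $j$ and cannot decrease $R_k$. At $\rho=1/2$,
\[
R_k=\frac{k}{2^k-1}\sum_{j=1}^k\frac{2^{j-1}}j,
\]
which equals $1,\frac43,\frac{10}7,\frac{64}{45}$ for $k=1,2,3,4$. For $k\ge4$,
\[
\frac{10(2^k-1)}{7k}+\frac{2^k}{k+1}\le\frac{10(2^{k+1}-1)}{7(k+1)},
\]
because this rearranges to $(3k-10)2^k+10\ge0$. By induction, $R_k\le10/7$ for all $k$. The last assertion follows from $L(\mu)\le2\mu\log2<7\mu/5$ for $\mu\le1/2$.\qed

\subsection{Overlap raises influence}
Fix a coalition $T$. For $i\in T^+$, write $A_i=\max(\xi_i,\zeta_i)$, where $\xi_i$ and $\zeta_i$ are independent Bernoulli variables with means $\rho$ and $(p_i-\rho)/(1-\rho)$. The \emph{environment} $y$ consists of $\zeta$ and the decisions outside $T^+$. Given $y$, the outcome is an increasing function $f_y(\xi)$ of $k$ bits of bias $\rho$, with $f_y(\mathbf 1)=1$.

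Call $i\in T^+$ \emph{dispensable} in $y$ if $f_y=1$ when $\xi_i$ is the only zero. Let $m(y)$ count the dispensable members. Write $\nu=\PP(\cdot\mid Y=0)$ and
\[
\beta=\nu(m\ge1),\qquad\beta_i=\nu(i\text{ is dispensable})\le\beta,\qquad\bar m=\E_\nu m=\sum_{i\in T^+}\beta_i.
\]
These numbers depend on $T$ but not on the order of the coalitions. Every environment of positive $\nu$-probability has $\E f_y<1$. For these environments define
\[
c_i(y)=\frac{\E[f_y\mid\xi_i=1]-\E f_y}{d\,(1-\E f_y)}\ge0.
\]
Since $\nu(y)=\PP(y)(1-\E f_y)/\bar\mu$ and $\E[Y\mid\xi_i=1]-\mu=(1-p_i)I_i$, we have $c_i=\E_\nu c_i(y)$.

\begin{lemma}[Influence of members]\label{lem:overlap}
Put $\eta_j=\omega_j(\rho+k-j)/(1-\rho)$. Then $\sum_j\eta_j\le6\rho$, and the following hold.
\begin{enumerate}
\item[(a)] If $m(y)=0$, then $c_i(y)=1$ for all $i\in T^+$.
\item[(b)] $c_i\ge1+\beta-2\beta_i$ for all $i\in T^+$.
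\item[(c)] Every labelling of $T^+$ satisfies $m(y)\le\sum_j\eta_jc_j(y)$. Consequently, $\sum_ic_i(y)\ge km(y)/(6\rho)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Under the weights $\omega_j$, the variable $k-j$ is a geometric variable conditioned to be below $k$. Its mean is at most $\rho/(1-\rho)$, so $\sum_j\eta_j\le\rho(2-\rho)/(1-\rho)^2\le6\rho$.

If $i$ is not dispensable, then $f_y=0$ whenever $\xi_i=0$. Thus $\E[f_y\mid\xi_i=1]=\E f_y/\rho$ and
\[
c_i(y)=\frac{1-u}{u}\cdot\frac{\E f_y}{1-\E f_y}.
\]
If $m(y)=0$, then $\E f_y=u$, which gives (a). If some other member is dispensable, then $\E f_y\ge\rho^{k-1}\ge2u$, so $c_i(y)\ge2$. Hence $c_i\ge(1-\beta)+2(\beta-\beta_i)$, which is (b).

For (c), let $Q=1-\E f_y$ and fix a dispensable $i$. Set $\xi_i=0$, and then set the other bits to one in order. The conditional mean starts at or below $\E f_y$ and ends at one. Therefore
\[
Q\le(1-\rho)\sum_{j\ne i}\PP(j\text{ is pivotal for }f_y\mid B_{ij}),\qquad
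B_{ij}=\{\xi_i=0,\ \xi_l=1\text{ for all }l<j,\ l\ne i\}.
\]
Fix $j$. The events $B_{ij}$ with $i<j$ are disjoint, and each has probability $(1-\rho)\rho^{j-2}$. Each of the $k-j$ events with $i>j$ has probability $(1-\rho)\rho^{j-1}$. The unconditional probability that $j$ is pivotal for $f_y$ is $dQc_j(y)/(1-\rho)$. Summing over dispensable $i$ gives
\[
m(y)Q\le\sum_j\frac{dQc_j(y)}{1-\rho}\big(\rho^{2-j}+(k-j)\rho^{1-j}\big)=Q\sum_j\eta_jc_j(y).
\]
Averaging over all labellings proves the final claim.
\end{proof}

\subsection{Counting pivotal members}
For $i\in T^+$, let $K_i$ be the event $Y((A\cup T)\setminus\{i\})=0$. It is decreasing, depends only on agents outside $T$, and is empty for a dummy. An active pivotal agent belongs to every complete coalition, and in particular to the first. So for any weights $x_i\ge0$,
\begin{equation}\label{eq:count}
\sum_ix_i\,p_iI_i=\sum_T\mathcal D_T,\qquad
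\mathcal D_T=P_T\sum_{i\in T^+}x_i\PP(K_i\mid E_T).
\end{equation}

\begin{lemma}[Pivotal probabilities]\label{lem:count}
Put $g=\PP(G_T)$ and $\psi_i=(1-u_T)\,g\,\PP(K_i\mid E_T)/\bar\mu$. Then
\[
\PP(K_i\mid E_T)\ge\bar\mu(1-\beta_i),\qquad
\psi_i\ge\max\{1-\beta,\ 1-\mu\beta-2\beta_i\},\qquad
\mathcal D_T\ge\bar\mu\,\chi(u_T)\,\ell_T\sum_{i\in T^+}x_i\psi_i.
\]
\end{lemma}
\begin{proof}
Failure requires $T\not\subseteq A$. Hence every event $B$ determined outside $T$ satisfies
\begin{equation}\label{eq:outside}
\bar\mu\,\nu(B)\le(1-u_T)\PP(B).
\end{equation}
The event $K_i$ holds whenever $i$ is not dispensable. Harris's inequality and \eqref{eq:outside} give $\PP(K_i\mid E_T)\ge\PP(K_i)\ge\bar\mu(1-\beta_i)/(1-u_T)$. This proves the first claim and shows that
\begin{equation}\label{eq:psi1}
\psi_i\ge g(1-\beta_i)\ge g-\beta_i.
\end{equation}

Let $\beta'=1-\nu(E_T)$. Both $E_T$ and $\{Y=0\}$ lie in $G_T$, so $0<\PP(E_T)\le g-\bar\mu\beta'$. Applying \eqref{eq:outside} to $E_T\cap K_i$ gives
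\begin{equation}\label{eq:psi2}
\psi_i\ge\frac{g\,\nu(E_T\cap K_i)}{g-\bar\mu\beta'}.
\end{equation}
If another coalition $T'$ lies in $A\cup T$, then the members of the nonempty set $T\setminus T'$ are dispensable. Thus $m=0$ implies both $E_T$ and $K_i$. It follows that $\beta'\le\beta$, and \eqref{eq:psi2} gives $\psi_i\ge1-\beta$.

Now put $g^*=1-\mu\beta'-\beta_i$. If $g\ge g^*$, then \eqref{eq:psi1} gives $\psi_i\ge g^*-\beta_i$. If $g<g^*$, use $\nu(E_T\cap K_i)\ge1-\beta'-\beta_i=g^*-\bar\mu\beta'$ in \eqref{eq:psi2}:
\[
\psi_i\ge g\,\frac{g^*-\bar\mu\beta'}{g-\bar\mu\beta'}\ge g^*.
\]
In both cases $\psi_i\ge1-\mu\beta-2\beta_i$.

Finally, $P_T/g\le u_T$, so convexity of $L$ gives $\ell_T\le(P_T/g)L(u_T)/u_T$. Substituting this in $\mathcal D_T=\frac{\bar\mu P_T}{g(1-u_T)}\sum_ix_i\psi_i$ proves the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
We may assume $\mathcal C\le\mathcal C_{\rm floor}$, since otherwise the inequality is strict. The hypothesis gives $u\le10^{-4}k2^{1-k}\le10^{-4}$, so
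\begin{equation}\label{eq:slack}
2\chi(u)\log2<\tfrac75.
\end{equation}
By \eqref{eq:energy}, $\rho(d\bar\mu c_i)^2\le\mathcal C\le kd\chi(u)\bar\mu^2\log2\le k\rho^{k-1}\bar\mu^2$. Thus every agent satisfies
\begin{equation}\label{eq:apriori}
dc_i\le\sqrt k\,\rho^{k/2-1}.
\end{equation}

\paragraph{Dividing the energy.}
Let $\phi(c)=\min\{c,1+c/2\}$, and choose
\[
x_i=\phi(c_i),\qquad r_i=r(c_i),\qquad r(c)=\min\Big\{1,\frac{(c-2)_+}{4k(1-\rho)}\Big\}.
\]
Then $c_i-x_i=(c_i-2)_+/2\ge2k(1-p_i)r_i$. Since $1-\prod_{i\in U}(1-r_i)\le\sum_{i\in U}r_i$, Equation~\eqref{eq:fourier} and Lemma~\ref{lem:resample} give
\[
\sum_ir_ip_i(1-p_i)I_i\ge\mu\bar\mu-\Cov(Y(A),Y(A'))\ge\bar\mu\sum_TP_T(1-b_T)_+.
\]
Together with \eqref{eq:energy} and \eqref{eq:count}, this yields
\begin{equation}\label{eq:split}
\frac{\mathcal C}{d\bar\mu}\ge\sum_T\mathcal S_T,\qquad
\mathcal S_T=\mathcal D_T+2k\bar\mu P_T(1-b_T)_+.
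\end{equation}
Call $T$ \emph{light} if its value of $\beta$ is at most $2/3$, and \emph{heavy} otherwise. Choose the order so that the heavy coalitions come first.

\paragraph{Light coalitions.}
We show that $\sum_{i\in T^+}x_i\psi_i\ge k$, strictly if $\beta>0$. Since $\phi(c)\ge\min\{c,2\}$, Lemma~\ref{lem:overlap}(b) gives, for light and heavy coalitions alike,
\begin{equation}\label{eq:xi}
x_i\ge1+\beta-2\beta_i\ge0.
\end{equation}
Suppose first that $\bar m\le48\rho\beta$. By \eqref{eq:xi}, Lemma~\ref{lem:count} and $\mu\le1/2$,
\begin{align*}
\sum_ix_i\psi_i&\ge\sum_i(1+\beta-2\beta_i)(1-\tfrac\beta2-2\beta_i)\\
&\ge k+\tfrac k2\beta(1-\beta)-(4+\beta)\bar m
\ \ge\ k+\beta\big(\tfrac k6-224\rho\big).
\end{align*}
The last bracket is positive.

Suppose instead that $\bar m>48\rho\beta$. The function $\phi$ is concave, with $\phi(1)=1$ and $\phi(c)\ge c/2$. Jensen's inequality and Lemma~\ref{lem:overlap}(a,c) give
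\[
\sum_ix_i\ge\E_\nu\sum_i\phi(c_i(y))\ge k(1-\beta)+\frac{k\bar m}{12\rho}>k(1+3\beta).
\]
Since $\psi_i\ge1-\beta$ and $(1+3\beta)(1-\beta)\ge1$ for $\beta\le2/3$, the claim follows again. By Lemma~\ref{lem:count}, every light coalition therefore satisfies
\begin{equation}\label{eq:light}
\mathcal S_T\ge k\bar\mu\,\chi(u)\,\ell_T,\qquad\text{strictly unless }\beta=0\text{ and }u_T=u.
\end{equation}

\paragraph{Heavy coalitions.}
We show that
\begin{equation}\label{eq:heavy}
\mathcal S_T\ge\tfrac75k\bar\mu P_T.
\end{equation}
Label $T^+$ so that $c_1\ge\dots\ge c_k$, and put $j_0=\lceil k/3\rceil$. Indices $j<j_0$ exist only when $k\ge4$, and they satisfy $j\le(k-1)/3$. The function $k^a2^{-bk}$ is largest at $k=a/(b\log2)$, which gives
\begin{equation}\label{eq:numbers}
k^{3/2}2^{-(k-4)/6}<17,\qquad k^22^{-2(k-1)/3}<5,\qquad k^22^{1-k/3}<21.
\end{equation}

\emph{Case 1: $c_{j_0}\le86$.} By \eqref{eq:apriori}, $\eta_jc_j\le2k^{3/2}\rho^{k/2-j}$. So for $k\ge4$,
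\[
\sum_{j<j_0}\eta_jc_j\le4k^{3/2}\rho^{(k+2)/6}\le4k^{3/2}2^{-(k-4)/6}\rho\le68\rho.
\]
Averaging Lemma~\ref{lem:overlap}(c) under $\nu$ gives $\bar m\le68\rho+86\cdot6\rho\le0.06k$. The first claim of Lemma~\ref{lem:count} and \eqref{eq:xi} now give
\[
\frac{\mathcal D_T}{\bar\mu P_T}\ge\sum_i(1+\beta-2\beta_i)(1-\beta_i)\ge\tfrac53k-4\bar m>\tfrac75k.
\]

\emph{Case 2: $c_{j_0}>86$.} We bound $b_T$. Terms with $r_j=1$ vanish, and all other terms have $c_j\le4k+2\le6k$. By \eqref{eq:numbers} and $\rho\le10^{-4}k$, the indices $j<j_0$ contribute at most
\[
6k\rho^{(2k+1)/3}\le6\cdot10^{-4}k^22^{-2(k-1)/3}<0.003.
\]
Now let $j\ge j_0$ with $r_j<1$, and put $c=\max\{c_j,86\}$. Every $l\le j_0$ has $r_l\ge r(c)$. Since $1-r_j\le1-(1-\rho)r_j$, the coefficient of $\omega_j$ in $b_T$ is at most $c_j\big(1-(1-\rho)r(c)\big)^{j_0}$. If $r(c)<1$, this is at most
\[
ce^{-(c-2)/12}\le86e^{-7}<0.08.
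\]
If $r(c)=1$, it is at most $6k\rho^{j_0}\le6\cdot10^{-4}k^22^{1-k/3}<0.02$. Hence $b_T<0.1$, and the second term of $\mathcal S_T$ alone gives \eqref{eq:heavy}.

\paragraph{Summation.}
Let $\mu_1\le1/2$ be the sum of $P_T$ over heavy coalitions. These come first, so \eqref{eq:telescope} gives $\sum_{T\text{ heavy}}\ell_T=L(\mu_1)\le2\mu_1\log2$. By \eqref{eq:heavy} and \eqref{eq:slack},
\[
\sum_{T\text{ heavy}}\mathcal S_T\ge k\bar\mu\,\chi(u)\sum_{T\text{ heavy}}\ell_T,
\]
strictly if a heavy coalition exists. Adding \eqref{eq:light} and using \eqref{eq:split} and \eqref{eq:telescope}, we obtain
\[
\mathcal C\ge kd\chi(u)\,\bar\mu^2L(\mu)=\mathcal C_{\rm floor}.
\]

\paragraph{Equality.}
Equality forces $\beta=0$ and $u_T=u$ for every coalition $T$. The second condition says that $T$ has $k$ members, all of probability $\rho$. Suppose a different coalition $T'$ meets $T$. Then $T'\setminus T$ is a proper subset of $T'$, so the configuration $A=T'\setminus T$ fails and has positive $\nu$-probability. In its environment the members of $T\setminus T'$ are dispensable, contradicting $\beta=0$. The coalitions are therefore disjoint.

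Conversely, take $M$ disjoint coalitions of size $k$ with all probabilities equal to $\rho$. Each member has $I_i=\rho^{k-1}\bar\mu/(1-u)$, and $L(\mu)=ML(u)$. Equation~\eqref{eq:energy} then gives $\mathcal C=\mathcal C_{\rm floor}$.\qed

\end{document}
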